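# Exploiting Group Correlations in Fair Submodular Maximization: A Characterization

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair submodular maximization asks for $k$ items that have high overall utility and also serve the worst-off of $c$ groups, all utilities being monotone and submodular. In the worst case, no approximation is possible when the groups far outnumber the items. Wang, Li, Bonchi, and Wang asked whether correlations between the groups' utilities can be exploited.

We answer this question for correlations described by a convex cone $K$ that contains the groups' vectors of marginal gains. A multiplicative shattering dimension $d_\Lambda(K)$ replaces the number of groups. Given an attainable fairness level, a randomized polynomial-time algorithm uses $k$ items to reach a $1-1/e-\varepsilon$ fraction of both that level and the best utility at that level, provided $k\ge \mathrm{poly}(1/\varepsilon)\,d_{1+\mathrm{poly}(\varepsilon)}(K)$. We prove converses for every cone. As $k\to\infty$, three conditions are then equivalent: the dimension is $o(k)$ at every scale; every instance has a solution with nearly half of both the optimal utility and the optimal fairness; and the ratio $1-1/e$ can be approached in polynomial time. That the last condition implies the others assumes succinctly described cones and $\mathrm{NP}\not\subseteq\text{i.o.-P/poly}$.

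## 1 Introduction

The greedy algorithm maximizes a monotone submodular function under a cardinality constraint within a factor $1-1/e$ [17], and this factor is optimal unless $\mathrm P=\mathrm{NP}$ [9]. When the chosen items serve people, one also wants each demographic group to benefit. Wang et al. [23] formalized this as *Bicriteria Submodular Maximization* (BSM): maximize a utility $f$ while keeping $g=\min_i f_i$, the utility of the worst-off group, above a threshold.

Two obstacles appear once there are more groups than items. The first concerns *existence*: no set need be good for both $f$ and $g$ [23]. The second concerns *computation*: a good set for $g$ may be NP-hard to find [14]. Both arise from groups with unrelated interests. Real groups overlap and share benefits, and the experiments in [23] report good solutions for 1,000 groups with at most 50 items. That paper closes by proposing to exploit such correlations.

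We determine which correlations help. A correlation structure is a cone $K$ that contains all vectors of marginal gains $(f_i(v\mid S))_{i\le c}$. Examples include:

- **Shared factors.** The group utilities span a space of dimension $r$.
- **Spillover.** An item that helps one group helps every other group at least $\rho$ times as much.
- **Overlapping groups.** The groups are intersections of attributes in one population.

Under a complexity assumption, we show that the two obstacles disappear for exactly the same structures.

**Contributions & Roadmap.** Section 3 defines the *conflict dimension* $d_\Lambda(K)$ at scale $\Lambda>1$ and proves the lower bounds. Section 4 gives the algorithms and the characterization. Section 5 treats the three examples. Our results are as follows, where $C$ is an absolute constant.

1. If $k\ge\varepsilon^{-C}d_{1+\varepsilon^C}(K)$, then BSM with a given fairness level has a randomized $(1-1/e-\varepsilon)$-approximation in both criteria (Theorem 4.8). The algorithm respects the budget and does not need to know $K$. The condition has no logarithmic factor and no other dependence on $c$.
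2. If $\Lambda\ge2$ and $k\ge C\,d_\Lambda(K)\log\Lambda$, there is a $\Lambda^{-C}$-approximation (Theorem 4.6).
3. Given $\Omega(k)$ shattered vectors of any cone, some constant ratio below $1-1/e$ is NP-hard within that cone. Given $Ck$ such vectors, it is NP-hard to beat $2/\Lambda$ (Theorem 3.5).
4. Balanced solutions always exist, asymptotically, if and only if $d_\Lambda=o(k)$ for every $\Lambda$. For succinct structures, assuming $\mathrm{NP}\not\subseteq\text{i.o.-P/poly}$, this is also exactly when $1-1/e$ can be approached (Theorem 4.10).

## 2 Related Work

**Robust Submodular Maximization.** Krause et al. [14] showed that $g$ is inapproximable in general and gave an algorithm that exceeds the budget by a logarithmic factor. The stronger guarantee for BSM in [23] also exceeds the budget. Within budget, the ratio $1-1/e-\varepsilon$ is known for constant $c$ [8] and for $c=o(k/\log^3k)$ [21]; see also [20]. The best published condition we know for growing $c$ is $k=\Omega(\varepsilon^{-3}c\log c)$, due to Spaeh and Miyauchi [19]. Our parameter is at most $c$ and can stay bounded as $c$ grows, although our dependence on $\varepsilon$ is worse. Covering versions are studied in [2, 7].

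**Correlated Objectives.** The closest work is by Hou and Clark [12] and by Bian, Zhou, and Qian [4]. They obtain the ratio $1-e^{-\beta}$, where the *correlation ratio* $\beta$ measures how nearly one item is best for all objectives at once. This approaches $1-1/e$ only when the objectives almost agree, and $\beta$ can be zero for two groups. Fairness for intersecting groups has been studied in classification [13] and recommendation [15], among other settings.

**Dimensions and Rounding.** The conflict dimension is a multiplicative form of the fat-shattering dimension [1], and we use the entropy bound of Mendelson and Vershynin [16]. Related parameters govern geometric set cover [6] and the sparsification of codes [5]. Those problems have linear constraints, whereas the value of an item here changes with the other items chosen.

We also borrow multi-objective continuous greedy [8], averaging along a ray as in non-oblivious local search [11], random rounding followed by repair [7], and repeated thinning of a sample [22]. Our hardness proof builds on Feige's reduction [9, 10].

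## 3 Problem Statement

Let $V$ be a set of $n\ge k$ items. Let $f,f_1,\dots,f_c$ be normalized monotone submodular functions on $V$, given by value oracles. Write $f(v\mid S)=f(S\cup\{v\})-f(S)$ and $g=\min_i f_i$. Let $\mathtt{OPT}_f$ and $\mathtt{OPT}_g$ be the maxima of $f$ and $g$ over sets of size at most $k$.

The utility $f$ is arbitrary. For instance, it may be the average over a population that includes unprotected users. Inequalities between vectors are coordinatewise, and $|x|$ is the $\ell_1$ norm.

**Problem 1 (BSM).** Given $k$ and a fairness level $\ell\le\mathtt{OPT}_g$, let
$$\mathtt{OPT}(\ell)=\max\{f(S):|S|\le k,\ g(S)\ge\ell\}.$$
An *$\alpha$-approximation* is a set $S$ with $|S|\le k$, $f(S)\ge\alpha\,\mathtt{OPT}(\ell)$, and $g(S)\ge\alpha\ell$.

In [23] the level is specified as $\tau\,\mathtt{OPT}_g$. If only $\tau$ is given, we can first find $S_g$ with $g(S_g)\ge\alpha\,\mathtt{OPT}_g$ and then take $\ell=\tau g(S_g)$. The factors become $\alpha$ for utility and $\alpha^2$ for fairness.

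**Definition 3.1.** A *correlation structure* is a convex cone $K\subseteq\mathbb R^c_{\ge0}$ that contains $0$ and a strictly positive vector. An instance is a *$K$-instance* if, for some fixed $\lambda_1,\dots,\lambda_c>0$, we have $(\lambda_if_i(v\mid S))_{i\le c}\in K$ for all $v$ and $S$.

**Definition 3.2.** Let $\Lambda>1$. Vectors $y_1,\dots,y_d\in K$ are *$\Lambda$-shattered* if for every $Q\subseteq[d]$ there is $\theta\in\mathbb R^c_{\ge0}$ with
$$\theta\cdot y_j<1\quad(j\in Q),\qquad \theta\cdot y_j>\Lambda\quad(j\notin Q).$$
The *conflict dimension* $d_\Lambda(K)$ is the largest such $d$.

Thus, whichever of these benefits we provide, some weighting of the groups prefers the remaining ones. The dimension is at least 1, is nonincreasing in $\Lambda$, and is unchanged by rescaling coordinates. Since the inequalities are strict, shattered vectors can be taken strictly positive.

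**Example 3.3.** Unrelated groups have $K=\mathbb R^c_{\ge0}$. The unit vectors are shattered, so $d_\Lambda\ge c$.

If $K$ spans a space of dimension $r$, then $d_\Lambda\le r$. Indeed, more than $r$ vectors satisfy a nontrivial relation $\sum_ja_jy_j=0$ with $\sum_j a_j\ge0$. The weighting for $Q=\{j:a_j\le0\}$ would give $\sum_ja_j\,\theta\cdot y_j>0$, a contradiction.

We now show that large dimension causes both obstacles, whatever the cone.

**Lemma 3.4.** *For every $\Lambda>1$ and $\sigma\in(0,1/2]$ there is $\varepsilon>0$ with the following property. If $k\ge1/\varepsilon$ and $d_\Lambda(K)\ge\sigma k$, then some $K$-instance with additive utilities has no set $S$ with $|S|\le k$, $f(S)\ge(\frac12-\varepsilon)\mathtt{OPT}_f$, and $g(S)\ge(\frac12-\varepsilon)\mathtt{OPT}_g$.*

*Proof.* Fix an odd $m\ge1/\sigma$ and let $N=\lfloor k/m\rfloor$. Take positive shattered vectors $y_1,\dots,y_N$, and rescale coordinates so that $\sum_jy_j=\mathbf 1$. For each $j$, create $m$ items with group values $y_j$ and $f$-value 0. Add $k$ items with $f$-value 1 and group values 0. Then $\mathtt{OPT}_f=k$ and $\mathtt{OPT}_g=m$.

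Suppose $f(S)\ge(\frac12-\varepsilon)k$, and let $S$ contain $m/2+e_j$ items of type $j$. Then $|e_j|\ge\frac12$ and, for small $\varepsilon$,
$$\textstyle\sum_je_j\le\varepsilon k+m/2\le2\varepsilon m^2N.$$
Put $Q=\{j:e_j>0\}$, $p=\sum_{j\in Q}e_j$, and $q=\sum_{j\notin Q}|e_j|$. We have $p+q\ge N/2$ and $p-q\le2\varepsilon m^2N$. For small $\varepsilon$, this gives $q\ge N/5$ and $p\le\sqrt\Lambda\,q$.

Take the weighting $\theta$ for $Q$, and set $a_j=\theta\cdot y_j$ and $H=\sum_{j\notin Q}|e_j|a_j\ge\Lambda q$. Then
$$\textstyle\sum_je_ja_j\le p-H\le-(1-\Lambda^{-1/2})H,\qquad \theta\cdot\mathbf 1=\sum_ja_j\le N+2H\le7H.$$
The $\theta$-weighted mean of the group values is therefore at most $m/2-(1-\Lambda^{-1/2})/7$. For small $\varepsilon$, this is below $(\frac12-\varepsilon)m$. ∎

For computational hardness we use the following form of Feige's theorem [9, 10]. Appendix A recalls why the number of elements is linear in $t$.

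**Gap Cover.** *For every $\delta>0$ there are a constant $\nu\ge2$ and a polynomial-time reduction from 3SAT to a set system with $\nu t$ elements, for an integer $t$. If the formula is satisfiable, $t$ sets cover all elements. Otherwise, for every $s$, any $s$ sets cover at most a fraction $1-e^{-s/t}+\delta$.*

By concavity, disjoint copies of such a system have the same property, with $t$ multiplied by the number of copies.

**Theorem 3.5.** *(a) For every $\Lambda>1$ and $\sigma\in(0,1/2]$ there are $\varepsilon>0$ and a polynomial-time reduction as follows. Its input is a 3SAT formula $\Phi$, an integer $k\ge|\Phi|^{1/\varepsilon}$ in unary, and $\lceil\sigma k\rceil$ positive rational $\Lambda$-shattered vectors of any structure $K$. Its output is a $K$-instance with budget $k$ and weighted coverage utilities. If $\Phi$ is satisfiable then $\mathtt{OPT}_g\ge1$, and otherwise $\mathtt{OPT}_g<1-1/e-\varepsilon$.*

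*(b) There is an absolute constant $C$ such that, given $k\ge|\Phi|^C$ and $Ck$ such vectors, the last bound can be replaced by $2/\Lambda$.*

*Proof.* Let $\chi(q)=q/(q+\Lambda(1-q))$ on $[0,1]$. This function is increasing and $\Lambda$-Lipschitz, and $\chi(q)<q$ on $(0,1)$. If $y_1,\dots,y_N$ are shattered and $|Q|=qN$, then Definition 3.2 gives a nonzero $\theta\ge0$ with
$$\textstyle\theta\cdot\sum_{j\in Q}y_j\le\chi(q)\;\theta\cdot\sum_{j\le N}y_j.\tag{1}$$

(a) We have $1-e^{-a}\le1-2/e+a/e$, with equality only at $a=1$. Hence there is $\kappa=\kappa(\Lambda)>0$ such that
$$\chi(1-e^{-a})\le1-2/e-2\kappa+a/e\qquad\text{for all }a\ge0.$$
Apply Gap Cover to $\Phi$ twice. The first application uses $\delta_1=\kappa/\Lambda$ and yields a constant $\nu_1$. The second uses $\delta_2=\kappa\sigma/(8\nu_1)$.

Since $k$ exceeds a large power of $|\Phi|$, we can take disjoint copies of the two systems whose parameters $t=k_1$ and $t=k_2$ satisfy
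$$\sigma k/2\le N:=\nu_1k_1\le\lceil\sigma k\rceil,\qquad(1-\delta_2)k\le k':=k_1+k_2\le k.$$
The items are the sets of both systems. Rescale coordinates so that $\sum_{j\le N}y_j=k_1\mathbf 1$. Suppose $S$ covers the elements $Q\subseteq[N]$ of the first system and a fraction $q_2$ of the second. Define its vector of group utilities as $\sum_{j\in Q}y_j+k_2q_2\mathbf 1$. All marginals are nonnegative combinations of the $y_j$, so this is a $K$-instance.

If $\Phi$ is satisfiable, then $\mathtt{OPT}_g=k'$. Otherwise, let $S$ use $s_1$ and $s_2$ sets of the two systems, with $s_1+s_2\le k$. By (1),
$$\begin{aligned}g(S)&\le k_1\chi(|Q|/N)+k_2q_2\\&\le(1-2/e-\kappa)k_1+s_1/e+(1-2/e+\delta_2)k_2+s_2/e\\&\le(1-1/e)k'+2\delta_2k-\kappa k_1.\end{aligned}$$
Since $\kappa k_1\ge4\delta_2k$, this is at most $(1-1/e-2\delta_2)k'$. Divide the utilities by $k'$ and take $\varepsilon\le\delta_2$ small enough.

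(b) Use only the first system, with $\delta=1/100$ and $0.99k\le k_1\le k$, and divide the utilities by $k_1$. If $\Phi$ is unsatisfiable, $k$ sets cover at most two thirds of the elements. Then (1) gives $g(S)\le\chi(2/3)<2/\Lambda$. ∎

## 4 Algorithms

Write $h=(f,f_1,\dots,f_c)$. After rescaling $K$, all marginals of $h$ lie in $K^+=\mathbb R_{\ge0}\times K$. Call a nonnegative, coordinatewise monotone submodular function with this property *admissible*. If $h$ is admissible, so are $h(S\cup\cdot)$ and $h(\cdot\mid S)$. Below, "find" means find in randomized polynomial time with high probability.

Call a vector $T\ge0$ *attainable* if $h(O)\ge T$ for some $O$ with $|O|\le k$. It suffices to find, for attainable $T$, at most $k$ items with value at least $\alpha T$. Indeed, $\mathtt{OPT}(\ell)$ is zero or lies in $[f(\{v\}),kf(\{v\})]$ for some $v$. So polynomially many guesses $T_0$ include one within a factor $1+\varepsilon$ below it. We try each $T=(T_0,\ell,\dots,\ell)$, stop each run at its time bound, and return the best output with $|S|\le k$ and $g(S)\ge\alpha\ell$. The same search approximates $\mathtt{OPT}_g$.

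### 4.1 Basic Tools

A class of functions *$t$-shatters* a set of points $j$ if there are levels $a_j$ such that, for every subset $Q$, some function is at most $a_j$ on $Q$ and at least $a_j+t$ off $Q$. Let $\mathrm{fat}(t)$ be the largest size of such a set. Mendelson and Vershynin [16, Theorem 1] proved that a class bounded by 1 has, in every $L_2(\mu)$, a $t$-net of size $(2/t)^{O(\mathrm{fat}(\Omega(t)))}$, with absolute constants.

**Lemma 4.1.** *There is an absolute constant $C_0\ge1$ such that the following holds. Let $\delta\in(0,1/2]$ and $\gamma\in(0,1]$ satisfy $\gamma\ln\Lambda\le\delta/C_0$, and put $\varphi(a)=\min(1,a)^\gamma$. For all $y_1,\dots,y_N\in K^+$ and independent uniform signs $\sigma_j$,*
$$\mathbb E\sup_{\theta\ge0}\sum_j\sigma_j\varphi(\theta\cdot y_j)\le\delta N+C_0\delta^{-2}d_\Lambda(K).$$

*Proof.* First let $y_j\in K$. Suppose the functions $j\mapsto\varphi(\theta\cdot y_j)$ $t$-shatter a set with levels $a_j$, where $\gamma\ln\Lambda\le2t/3$. Since $0\le a_j\le1-t$,
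$$\frac{a_j+t/3}{a_j+t}\le1-\frac{2t}3<\Lambda^{-\gamma}.$$
So the vectors $y_j/(a_j+t/3)^{1/\gamma}$ on that set are $\Lambda$-shattered, and $\mathrm{fat}(t)\le d_\Lambda(K)$. For large $C_0$, the class therefore has a $\delta/4$-net under the uniform measure, with logarithmic size $O(d_\Lambda(K)\log(1/\delta))$.

The same holds for the extra coordinate, whose cone has dimension 1. Moreover, $\varphi(a+b)=\min\{1,\|(\varphi(a),\varphi(b))\|_{1/\gamma}\}$ is 1-Lipschitz in each of $\varphi(a)$ and $\varphi(b)$. Thus the class for $K^+$ has a $\delta/2$-net of logarithmic size $H=O(d_\Lambda(K)\log(1/\delta))$. The maximal inequality for finitely many sign sums bounds the expectation by $\delta N/2+\sqrt{2NH}\le\delta N+H/\delta$. ∎

For $z\in\mathbb R^V_{\ge0}$, let each item $v$ arrive according to an independent Poisson process of rate $z_v$. Let $B_a$ be the set of items that have arrived by time $a$. Define
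$$F(z)=\mathbb E\,h(B_1),\qquad\Psi(z)=\int_0^1F(az)\,da,\qquad X_v=\int_0^1a\,h(v\mid B_a)\,da.$$
Then $\partial_vF(z)=\mathbb E\,h(v\mid B_1)$ and $\psi_v(z):=\partial_v\Psi(z)=\mathbb EX_v$. Every value of $X_v$ lies in $K^+$. Both gradients are nonnegative and nonincreasing in $z$. Hence $F$ is concave along nonnegative directions, and for $u\ge0$,
$$\textstyle\sum_vu_v\psi_v(z+u)\le\Psi(z+u)-\Psi(z)\le\sum_vu_v\psi_v(z).\tag{2}$$

The marginal $h(v\mid B_1)$ can owe its mean to a rare event. The next lemma shows that $X_v$ cannot, which is why we use $\Psi$. The argument is the moment comparison for "new better than used" lifetimes [3].

**Lemma 4.2.** *For $\theta\ge0$, the variable $Y=\theta\cdot X_v$ satisfies $\mathbb EY^2\le6(\mathbb EY)^2$ and $\min(1,\mathbb EY)\le7\,\mathbb E\min(1,Y)$.*

*Proof.* Fix $s>0$. Let $I_a$ indicate the event $\theta\cdot h(v\mid B_a)>s$, and let $q(a)=\mathbb EI_a$. The indicator is nonincreasing in $a$. The set $B_{a+a'}$ contains independent copies of $B_a$ and $B_{a'}$, so $q(a+a')\le q(a)q(a')$. For $Z_s=\int_0^1aI_a\,da$, this gives
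$$(\mathbb EZ_s)^2\ge\iint_{a+a'\le1}aa'\,q(a+a')\,da\,da'=\frac16\int_0^1b^3q(b)\,db=\frac16\,\mathbb EZ_s^2.$$
Since $Y=\int_0^\infty Z_s\,ds$, Minkowski's inequality proves the first claim. With $m=\mathbb EY$, Cauchy–Schwarz gives $m^2\le\mathbb E[Y/(1+Y)]\,(m+6m^2)$. So $\mathbb E\min(1,Y)\ge m/(1+6m)\ge\min(1,m)/7$. ∎

In particular, a median of sample means estimates every coordinate of every $\psi_v(z)$ within a factor 2, with high probability.

The last tool is the continuous greedy step of [8], in Poisson form.

**Lemma 4.3.** *Let $h(\emptyset)=0$, let $T$ be attainable, and let $\varepsilon\in(0,1/2]$. Let $\hat F$ be the extension $F$ of $\hat h=\min(h,T)$. We can find $x\ge0$ with $|x|\le\varepsilon k$ and $\hat F(x)\ge\varepsilon(1-\varepsilon)T$.*

*Proof.* Drop the zero coordinates of $T$ and scale the rest to 1. Start from $x=0$. In each step, sample polynomially many sets $B$ distributed as $B_1$ with rates $x$. Find $u\in[0,1]^V$ with $|u|\le k$ such that $\hat h(B)+\sum_vu_v\hat h(v\mid B)$ has sample mean at least $\mathbf 1$. This linear program is feasible, because $\mathbf 1_O$ satisfies the inequality for every $B$. By Hoeffding's inequality, the true mean is at least $(1-\varepsilon/10)\mathbf 1$.

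Add $\Delta u$ to $x$, where $\Delta=\varepsilon/(5k^2)$. The second partial derivatives of $\hat F$ lie in $[-1,0]$, so each coordinate $\hat F_i$ grows by at least $\Delta(1-\varepsilon/5-\hat F_i(x))$. After $5k^2$ steps, $\hat F_i(x)\ge(1-\varepsilon/5)(1-e^{-\varepsilon})\ge\varepsilon(1-\varepsilon)$. ∎

### 4.2 The Peeling Algorithm for BSM

Our first algorithm turns a fractional solution into a small set of nearly the same value for all groups. Fix $\Lambda>1$ and $D\ge d_\Lambda(K)$, and set
$$\delta_0=2^{-12},\qquad\gamma=\min\Big\{1,\frac{\delta_0}{C_0\ln\Lambda}\Big\},\qquad A=224\,\delta_0^{-1/\gamma},\qquad M_0=C_0\delta_0^{-3}D.$$
Then $A=(2\Lambda)^{O(1)}$ and $\min(1,a)\le\varphi(a)\le\delta_0+Aa/224$. For a multiset $R$, the vector $\mathbf 1_R$ counts multiplicities.

The main step shows that a sample makes most items nearly useless to *every* group, compared with what that group gained from the sample.

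**Lemma 4.4 (Peel).** *Let $h$ be admissible, $z\ge0$, $\mu$ a distribution on $V$, $M\ge M_0$ an integer, and $0<\omega\le\delta_0$. We can find a multiset $R$ of $M$ items and a set $E$ with $\mu(E)\le1/16$ such that $z'=z+\omega\mathbf 1_R$ satisfies*
$$\sum_{v\notin E}\mu_v\psi_v(z')\le\frac A{\omega M}\big(\Psi(z')-\Psi(z)\big).$$

*Proof.* Draw $R=(r_1,\dots,r_M)$ independently from $\mu$, and write $\psi_v=\psi_v(z')$. Consider the linear program
$$\min\sum_v\mu_vw_v\quad\text{over }w\in[0,1]^V\quad\text{with}\quad\sum_v\mu_v(1-w_v)\psi_v\le\frac A{32M}\sum_j\psi_{r_j}.\tag{3}$$
By duality and Lemma 4.2, its value is
$$\sup_{\theta\ge0}\Big[\sum_v\mu_v\min(1,\theta\cdot\psi_v)-\frac A{32M}\sum_j\theta\cdot\psi_{r_j}\Big]\le7\delta_0+7\,\mathbb E[W\mid R],$$
where
$$W=\sup_{\theta\ge0}\frac1M\sum_j\Big(\sum_v\mu_v\varphi(\theta\cdot X_v)-\varphi(\theta\cdot X_{r_j})\Big).$$

The vectors $X_v$ depend on $R$, but only through few of its entries. Generate the arrivals from clocks of rates $z_v$ for the items and clocks of rate $\omega$ for the *indices* $j\in[M]$. These clocks are independent of $R$. Let $I$ be the set of indices whose clocks ring by time 1, so that $\mathbb E|I|\le\omega M$.

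Condition on the clocks and on $(r_j)_{j\in I}$. Now all vectors $X_v\in K^+$ are fixed, and the remaining $r_j$ are still independent samples from $\mu$. Each term of $W$ with $j\in I$ is at most $1/M$. By symmetrization and Lemma 4.1, the other terms contribute at most $2(\delta_0M+C_0\delta_0^{-2}D)/M\le4\delta_0$ in expectation. Thus $\mathbb EW\le5\delta_0$.

The expected value of (3) is at most $42\delta_0<1/64$. So its value is at most $1/32$ with probability at least $1/2$.

The algorithm solves (3) with factor-2 estimates of the $\psi_v$ and with $A/8$ in place of $A/32$. Every solution of (3) remains feasible. We redraw $R$ until the value is at most $1/32$. The resulting $w$ satisfies the true constraint with $A/2$ in place of $A/32$.

Let $E=\{v:w_v>1/2\}$. Then $\mu(E)\le1/16$ and $\sum_{v\notin E}\mu_v\psi_v\le(A/M)\sum_j\psi_{r_j}$. Finally, $\omega\sum_j\psi_{r_j}\le\Psi(z')-\Psi(z)$ by (2). ∎

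Repeating this step on $E$ handles all items, but each repetition costs another sample. A second pass removes this extra cost. The late samples have very small weights, so the same step can merge and thin them with a summable loss.

> **Algorithm 1: Cover$(h,x,\varepsilon)$**
>
> 1. Let $M=\lceil M_0+A|x|/(\varepsilon\delta_0)\rceil$, $x_0=x$, and $z_0=0$.
> 2. For $t=0,1,\dots$ while $x_t\ne0$: let $(R_t,E)=\mathrm{Peel}(z_t,\,x_t/|x_t|,\,M,\,\delta_016^{-t})$. Set $z_{t+1}=z_t+\delta_016^{-t}\mathbf 1_{R_t}$, and let $x_{t+1}$ be $x_t$ restricted to $E$. For all later $t$, set $R_t=\emptyset$ and $z_{t+1}=z_t$.
> 3. Let $L_0$ be the least power of two with $12A\,4^{-L_0}\le\varepsilon$. Let $L_1$ be the least power of two with $L_1\ge\max(n,L_0)$. Set $P_{L_1}=\emptyset$.
> 4. For $L=L_1/2,L_1/4,\dots,L_0$: form the multiset $P=P_{2L}+R_L+\dots+R_{2L-1}$. If $P$ is empty, set $P_L=\emptyset$. Otherwise let $(R,E)=\mathrm{Peel}(z_L,\,\mathbf 1_P/|P|,\,LM/2,\,\delta_04^{-L})$, and let $P_L$ consist of $R$ and the members of $P$ that lie in $E$.
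> 5. Return the items of $R_0,\dots,R_{L_0-1}$ and $P_{L_0}$.

**Lemma 4.5.** *For admissible $h$, $x\ge0$, and $\varepsilon\in(0,1]$, Algorithm 1 finds a set of size $O\big((D+A|x|/\varepsilon)\log(A/\varepsilon)\big)$ and value at least $e^{-2\varepsilon}\Psi(x)$.*

*Proof.* In Step 2 the support of $x_t$ shrinks strictly, so there are at most $n$ rounds. Also $|x_t|\le16^{-t}|x|$. Lemma 4.4 and the choice of $M$ give
$$\textstyle\sum_v(x_t-x_{t+1})_v\,\psi_v(z_{t+1})\le\varepsilon\big(\Psi(z_{t+1})-\Psi(z_t)\big).$$
Let $z=z_{L_1}$. Summing and using $\psi_v(z)\le\psi_v(z_{t+1})$ gives $\sum_vx_v\psi_v(z)\le\varepsilon\Psi(z)$. By (2),
$$\Psi(x)\le\Psi(z+x)\le(1+\varepsilon)\Psi(z).$$

In Step 4 we have $|P_L|\le LM$ by induction: $|P|\le3LM$, and so $|P_L|\le LM/2+3LM/16$. Define $Z_L=z_L+\delta_04^{-L}\mathbf 1_{P_L}$. Then $Z_{L_1}=z$, and
$$Z_{2L}\le z_L+\delta_016^{-L}\mathbf 1_P\le Z_L+\delta_016^{-L}\mathbf 1_{P\setminus E}.$$
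Since $Z_L\ge z_L+\delta_04^{-L}\mathbf 1_R$, inequality (2) and Lemma 4.4 give
$$\Psi(Z_{2L})\le\Psi(Z_L)+\delta_016^{-L}\cdot3LM\cdot\frac{A\,\Psi(Z_L)}{\delta_04^{-L}LM/2}=(1+6A\,4^{-L})\,\Psi(Z_L).$$
The product of these factors over $L\ge L_0$ is at most $e^\varepsilon$. The output is the support of $Z_{L_0}$. It has at most $2L_0M$ items, and its value is at least $\Psi(Z_{L_0})\ge e^{-2\varepsilon}\Psi(x)$. ∎

**Theorem 4.6.** *There is an absolute constant $C$ such that, given $\Lambda\ge2$ with $k\ge C\,d_\Lambda(K)\log\Lambda$, we can find a $\Lambda^{-C}$-approximation for every $K$-instance.*

*Proof.* Take $D=k/(C\log\Lambda)$. Lemma 4.3 with $\varepsilon=1/2$ gives $x$ with $|x|\le k/2$ and $F(x)\ge T/4$. Run Cover$(h,\lambda x,1)$ with $\lambda=1/(CA^2)$. The output has $O(k/C)$ items, which is at most $k$ for large $C$. By concavity, $\Psi(\lambda x)\ge\lambda F(x)/2$. The value is therefore $\Omega(1/(CA^2))\,T$. Since $A=\Lambda^{O(1)}$, this gives the ratio $\Lambda^{-C}$ for large $C$. ∎

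### 4.3 The Sample-and-Repair Algorithm for BSM

Cover loses a large constant factor in the number of items. To reach $1-1/e$, we choose almost all items at random and use Cover only to repair the result.

Let $\varepsilon$ be smaller than a suitable absolute constant. Set $\Lambda=\exp(\varepsilon^6/C_0)$ and $D=\varepsilon^{19}k$, and assume
$$d_\Lambda(K)\le D.\tag{4}$$
Then $A=O(1)$ and $k\ge\varepsilon^{-19}$. We say that $u\in\mathbb R^V_{\ge0}$ *repairs $R$ to* a vector $b\ge0$ if
$$\textstyle h(B)+\sum_vu_v\,h(v\mid B)\ge b\qquad\text{for all }B\supseteq R.$$

**Lemma 4.7.** *Let $h$ be admissible with $h(\emptyset)=0$, and assume (4).*

*(a) If $u$ repairs $R$ to $b$, then $P=\mathrm{Cover}(h(R\cup\cdot),u/\varepsilon,\varepsilon)$ satisfies $h(R\cup P)\ge(1-3\varepsilon)b$ and $|P|=O(\varepsilon^{18}k+|u|/\varepsilon^3)$, with high probability.*

*(b) Let $v_1,\dots,v_N$ be items, possibly repeated. Mark each position independently with probability $p$, and let $R$ be the set of marked items. In polynomial time we can compute $u$ that repairs $R$ to $p\,h(\{v_1,\dots,v_N\})$, with $\mathbb E|u|\le\varepsilon^6N+C_0\varepsilon^7k$.*

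*Proof.* (a) For the function $h(R\cup\cdot)$, the hypothesis gives $\frac d{da}F(au)\ge b-F(au)$. Hence $F(au)\ge(1-e^{-a})b$, and $\Psi(u/\varepsilon)\ge(1-\varepsilon)b$. Now apply Lemma 4.5.

(b) Let $\xi_j\in\{0,1\}$ be the marks, and let $y_j=h(v_j\mid\{v_1,\dots,v_{j-1}\})$. Solve
$$\min\sum_jw_j\quad\text{with}\quad0\le w_j\le1-\xi_j,\qquad\sum_j(\xi_j+w_j)y_j\ge p\sum_jy_j,$$
and put $u_v=\sum_{j:v_j=v}w_j$. For every $J\subseteq[N]$ and every set $B$, submodularity gives
$$\textstyle\sum_{j\in J}y_j\le h(\{v_j:j\in J\})\le h(B)+\sum_{j\in J}h(v_j\mid B).$$
Average over a random $J$ that contains $j$ with probability $\xi_j+w_j$. When $B\supseteq R$, the marked terms on the right vanish. This proves the repair property.

Write $a_j=\theta\cdot y_j$. By duality,
$$|u|=\sup_{\theta\ge0}\sum_j\big[(p-\xi_j)a_j-(1-\xi_j)(a_j-1)_+\big]\le\sup_{\theta\ge0}\sum_j(p-\xi_j)\min(1,a_j).$$
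By Jensen's inequality, replacing $p$ by independent copies $\xi'_j$ of the marks does not decrease the expectation. The nonzero differences $\xi'_j-\xi_j$ are independent uniform signs. Lemma 4.1 with $\gamma=1$ and $\delta=\varepsilon^6$ gives the bound. ∎

One random sequence may have low value for many groups. The algorithm therefore embeds the same sample $R$ in many sequences and averages their repairs. Below, $\mathrm{Poi}(x)$ is the random multiset with independent Poisson multiplicities of means $x_v$.

> **Algorithm 2: BSM-Repair$(h,T,k,\varepsilon)$**
>
> Start from $S=\emptyset$, perform $\lfloor(1-2\varepsilon)/\varepsilon^2\rfloor$ rounds, and return $S$. One round is:
>
> 1. Let $h'=h(\cdot\mid S)$ and $T'=(T-h(S))_+$. Compute $x$ from Lemma 4.3 for $h'$ and $T'$.
> 2. Independently draw $R\sim\mathrm{Poi}(\varepsilon x)$ and $\Gamma_1,\dots,\Gamma_q\sim\mathrm{Poi}((1-\varepsilon)x)$, where $q=\Theta(\varepsilon^{-4}\log(2c))$.
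> 3. For each $j\le q$, list $R+\Gamma_j$ in random order, mark the entries from $R$, and compute the vector of Lemma 4.7(b) with $p=\varepsilon$. Let $u$ be the average of these vectors.
> 4. Let $P=\mathrm{Cover}(h'(R\cup\cdot),u/\varepsilon,\varepsilon)$.
> 5. If $|R\cup P|\le(1+2\varepsilon)\varepsilon^2k$ and $h'(R\cup P)\ge(1-6\varepsilon)\varepsilon^2T'$, add $R\cup P$ to $S$. Otherwise restart the round.

**Theorem 4.8.** *There is an absolute constant $C$ such that, if $\varepsilon\in(0,1/2]$ and $k\ge\varepsilon^{-C}d_{1+\varepsilon^C}(K)$, we can find a $(1-1/e-\varepsilon)$-approximation for every $K$-instance, without access to $K$.*

*Proof.* It suffices to obtain $1-1/e-O(\varepsilon)$ under (4), and then to replace $\varepsilon$ by a fixed power of $\varepsilon$.

Let $h(O)\ge T$ with $|O|\le k$. Then $h(O\mid S)\ge T'$, so Lemma 4.3 applies in every round. We show that each attempt passes Step 5 with constant probability.

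For each $j$, the sequence in Step 3 has expected length $|x|\le\varepsilon k$. By Poisson thinning, given the sequence, its positions are marked independently with probability $\varepsilon$. Hence $\mathbb E|u|=O(\varepsilon^7k)$. Each of the following events therefore has probability at least $0.9$:

- $|u|=O(\varepsilon^7k)$, by Markov's inequality.
- $|R|\le(1+\varepsilon)\varepsilon^2k$, by Chebyshev's inequality.
- $\frac1q\sum_j\min(h'(\Gamma_j),T')\ge(1-\varepsilon)^3\varepsilon T'$, by Hoeffding's inequality. Here each term has mean $\hat F((1-\varepsilon)x)\ge(1-\varepsilon)^2\varepsilon T'$, by concavity.

Suppose all three occur. Averaging the repair inequalities shows that $u$ repairs $R$ to $(1-3\varepsilon)\varepsilon^2T'$. Lemma 4.7(a) gives $h'(R\cup P)\ge(1-6\varepsilon)\varepsilon^2T'$ and $|P|=O(\varepsilon^4k)\le\varepsilon^3k$. So the attempt passes.

All rounds together use at most $(1-4\varepsilon^2)k$ items. Each round multiplies every coordinate of $(T-h(S))_+$ by at most $1-(1-6\varepsilon)\varepsilon^2$. The final deficit is at most
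$$\exp\big(-(1-6\varepsilon)(1-2\varepsilon-\varepsilon^2)\big)\,T=(1/e+O(\varepsilon))\,T.\qquad∎$$

The same tools remove the obstacle to existence.

**Theorem 4.9.** *Under the hypothesis of Theorem 4.8, for every $K$-instance and every $\beta\in[0,1]$, there is a set $S$ with $|S|\le k$, $f(S)\ge(1-\beta-\varepsilon)\mathtt{OPT}_f$, and $g(S)\ge(\beta-\varepsilon)\mathtt{OPT}_g$.*

*Proof.* Again it suffices to obtain error $O(\varepsilon)$ under (4), and we may assume $\beta\le1-\varepsilon$. Apply Lemma 4.7(b) with $p=\beta$ to the items of an optimal set for $g$. With positive probability, $|R|\le(\beta+\varepsilon/2)k$ and $|u|=O(\varepsilon^6k)$. Lemma 4.7(a) then gives a set $S'$ with $|S'|\le(\beta+\varepsilon)k$ and $g(S')\ge(1-3\varepsilon)\beta\,\mathtt{OPT}_g$.

Order an optimal set for $f$ greedily, and add its first $k-|S'|$ items. By submodularity, these have utility at least $(1-|S'|/k)\mathtt{OPT}_f$. ∎

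This trade-off is optimal up to $\varepsilon$. For additive utilities on disjoint sets of $k$ identical items, the two fractions sum to at most 1.

### 4.4 The Characterization

Call a sequence of structures $(K_k)$ *succinct* if, for each $\Lambda>1$, some largest $\Lambda$-shattered family in $K_k$ consists of positive rational vectors of total encoding length $\mathrm{poly}(k)$. We write $\mathrm{NP}\not\subseteq\text{i.o.-P/poly}$ for the assumption that no polynomial-size circuit family decides 3SAT on infinitely many input lengths.

**Theorem 4.10.** *For a sequence $(K_k)$, consider the following statements about $K_k$-instances with budget $k$.*

1. *For every $\Lambda>1$, $d_\Lambda(K_k)=o(k)$.*
2. *For every $\varepsilon>0$ and all large $k$, every instance has a set of at most $k$ items that attains a $\frac12-\varepsilon$ fraction of both $\mathtt{OPT}_f$ and $\mathtt{OPT}_g$.*
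3. *For every $\varepsilon>0$, a randomized polynomial-time algorithm gives a $(1-1/e-\varepsilon)$-approximation for all large $k$.*

*Statements 1 and 2 are equivalent and imply Statement 3. If the sequence is succinct and $\mathrm{NP}\not\subseteq\text{i.o.-P/poly}$, all three are equivalent.*

*Proof.* Theorems 4.8 and 4.9 show that Statement 1 implies the others. If it fails, there are $\Lambda>1$ and $\sigma\in(0,1/2]$ with $d_\Lambda(K_k)\ge\sigma k$ for infinitely many $k$. Lemma 3.4 then refutes Statement 2.

For these $k$, supply the shattered vectors as advice to the reduction of Theorem 3.5(a). Run the algorithm of Statement 3 with $\ell=1$ up to its time bound, and check its output. This decides 3SAT on formulas of length $\lfloor k^\varepsilon\rfloor$. Amplifying and fixing the random bits gives polynomial-size circuits for infinitely many lengths. ∎

## 5 Applications

We return to the examples of the introduction. The following bound uses Maurey's sampling argument.

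**Lemma 5.1.** *Let $G_1,\dots,G_c$ be subsets of a finite set $U$, with VC dimension at most $q\ge1$. For $\rho\in(0,1]$, let $K$ be generated by the vectors $(\rho+\mathbf 1[u\in G_i])_{i\le c}$, $u\in U$. Put $\eta=\frac{\Lambda-1}{\Lambda+1}$ and $t=\lceil10/(\rho\eta^2)\rceil$. Then $d_\Lambda(K)=O(qt\log t)$.*

*Proof.* Let $y_1,\dots,y_d$ be shattered, with $d\ge q$. Write $y_j=s_j(\rho+p_j(G_i))_i$, where $s_j>0$ and $p_j$ is a distribution on $U$. Fix $Q$ and its weighting $\theta$, which we may take nonzero. Then $\theta\cdot y_j=|\theta|s_j(\rho+m_j)$, where $m_j$ is the probability that $u\in G_i$ for independent $u\sim p_j$ and $i\sim\theta/|\theta|$.

Sample $t$ points from each $p_j$ and $t$ groups from $\theta/|\theta|$. Let $\hat m_j$ be the fraction of incident pairs among the $t^2$ pairs for $j$. Its variance is at most $2m_j/t$. Since $(\rho+m_j)^2\ge4\rho m_j$, Chebyshev's inequality gives $|\hat m_j-m_j|\le\eta(\rho+m_j)$ with probability at least $19/20$. In that event,
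$$j\in Q\iff|\theta|s_j(\rho+\hat m_j)<1+\eta,$$
because $\Lambda(1-\eta)=1+\eta$.

By averaging, we can fix the $dt$ points so that, for at least half of the sets $Q$, some choice of $t$ groups makes this test err on at most $d/10$ indices. By Sauer's lemma, there are at most $(edt/q)^{qt}$ possible vectors $\hat m$. Each yields at most $d+1$ outcomes as $|\theta|$ varies. A Hamming ball of radius $d/10$ has at most $2^{0.47d}$ points. Thus
$$2^{d-1}\le(edt/q)^{qt}(d+1)\,2^{0.47d},$$
which gives $d=O(qt\log t)$. ∎

**Shared Factors.** If $f_1,\dots,f_c$ span a space of dimension $r$, then $d_\Lambda\le r$ by Example 3.3. A budget of $\mathrm{poly}(1/\varepsilon)\,r$ suffices for the ratio $1-1/e-\varepsilon$, for any number of groups.

**Spillover.** Suppose $f_i(v\mid S)\ge\rho f_j(v\mid S)$ for all $i,j,v,S$. Every nonzero marginal vector, scaled to have maximum 1, lies in $\rho\mathbf 1+[0,1]^c$. Apply Lemma 5.1 with $U=\{0,1\}^c$ and $G_i=\{u:u_i=1\}$, a family of VC dimension at most $\log_2c$. We obtain the ratio $1-1/e-\varepsilon$ once
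$$k\ge\mathrm{poly}(1/\varepsilon)\,\rho^{-1}\log(2/\rho)\log(2c).$$
For comparison, this assumption guarantees only a correlation ratio of $\rho$, for which [4] gives $1-e^{-\rho}$.

**Overlapping Groups.** Let each user have a monotone submodular utility. Let $f$ be the population average and $f_i$ the average over $G_i$. Suppose the groups have VC dimension at most $q\ge1$, and each contains at least a fraction $p$ of the users.

Put $\rho=\varepsilon p$ and $\tilde f_i=f_i+\rho\frac{|U|}{|G_i|}f$. These functions form a $K$-instance for the cone of Lemma 5.1, and $f_i\le\tilde f_i\le f_i+\varepsilon f$. So for $k\ge\mathrm{poly}(1/\varepsilon)\,(q/p)\log(2/p)$, we find at most $k$ items with
$$f(S)\ge(1-1/e-\varepsilon)\,\mathtt{OPT}(\ell),\qquad g(S)\ge(1-1/e-\varepsilon)\,\ell-\varepsilon f(S).$$
When utilities lie in $[0,1]$, as in coverage and influence maximization, the additive loss is at most $\varepsilon$. For example, $q$ binary attributes define $3^q$ intersections. A budget linear in $q$ protects all those of share at least $p$, for fixed $p$ and $\varepsilon$. The running time remains polynomial in the number of groups.

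## 6 Conclusions and Future Work

For correlations described by a cone of marginal gains, the conflict dimension determines when utility and fairness can always be balanced. Under a complexity assumption, it also determines when BSM can be approximated as well as a single submodular function.

Our results are theoretical, and the constants and powers of $1/\varepsilon$ are large. Finding a practical algorithm with the same guarantee is open. So is the exact ratio when the dimension is proportional to $k$, and the extension to non-monotone or weakly submodular utilities.

## Appendix A: The Gap Cover Instances

We recall the argument of [9, 10]. Parallel repetition [18] of Feige's 3SAT-5 game gives the following for every $\eta>0$. It is NP-hard to distinguish satisfiable projection games from games of value at most $\eta$, on biregular bipartite graphs $(X,Y)$ whose degrees and alphabets depend only on $\eta$. Let $\pi_{xy}:\Sigma_X\to\Sigma_Y$ be the projections.

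Fix an integer $p\ge2$. The elements are the tuples $(y,x_1,\dots,x_p,\zeta)$, where each $x_i$ is a neighbor of $y$ and $\zeta:\Sigma_Y\to[p]$. For $x\in X$ and $b\in\Sigma_X$, the set $(x,b)$ contains such a tuple if $x_i=x$ and $\zeta(\pi_{xy}(b))=i$ for some $i$. With $t=|X|$, there are $\nu t$ elements for a constant $\nu\ge2$. A satisfying labeling gives $t$ sets that cover them all.

Now suppose the game has value at most $\eta$, and choose $at$ sets. We may assume $a\le\ln(1/\delta)$, since the claim is otherwise trivial. The chosen sets give lists $L_x\subseteq\Sigma_X$ of average size $a$.

For a random tuple and any $m\ge1$, the projections of $L_{x_1}$ and $L_{x_2}$ meet with probability at most $2a/m+m^2\eta$. The first term bounds the probability that either list has more than $m$ labels. For the second, label each $x$ by a random member of its list, and label each $y$ by projecting a random member of a random neighbor's list. This labeling satisfies at most an $\eta$ fraction of the edges.

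When the $p$ projections are pairwise disjoint, a random $\zeta$ leaves the tuple uncovered with probability at least $(1-1/p)^{\sum_i|L_{x_i}|}$. By Jensen's inequality, the uncovered fraction is at least
$$(1-1/p)^{pa}-p^2(2a/m+m^2\eta).$$
Choosing $p$, then $m$, and then $1/\eta$ large enough makes this at least $e^{-a}-\delta$. ∎
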